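# Sample Size Thresholds for Dynamic Functional Subspace Learning via Conic Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic functional subspace learning (DFSL) regresses each channel of multivariate functional data on the other channels, with a fused LASSO penalty on the time-varying coefficients. Its theory lets the number $N$ of samples tend to infinity, whereas applications often have only a few densely recorded samples. This paper determines how large $N$ must be for DFSL to return the true coefficients from noiseless curves. For differentiable Gaussian curves there is a phase transition at the statistical dimension of an explicit cone. It lies near $k/2$ when the coefficients of $k$ uncorrelated regressors change together. Below it, neither tuning nor longer recordings help. When those regressors do not jump at the change, the limiting probability of recovery is exactly Wendel's probability that $k$ random points in $\mathbb R^N$ lie in a half-space, while a grouped penalty needs only one sample. One sample also suffices for nondifferentiable Gaussian curves. Finally, if every channel is continuous and piecewise smooth, both penalties generically fail whenever the samples are linearly independent at the change.

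# 1 Introduction

The linear relations among the channels of a complex system often switch as the system moves from one stage to the next. Zhang, Yan, Lee and Shi (2018) proposed DFSL to find these relations and their change points. Their motivating example is gesture tracking, with $p=54$ joint coordinates recorded over 248 frames. The gestures are repeated only $N=9$ times. At each instant, nine equations are therefore available for 53 coefficients, and the fused penalty has to borrow the missing information from other instants.

It is natural to expect long and dense recordings to compensate for a small $N$. A simple example shows why they may not. Suppose that near $t=1$ a single sample has regressors $X_1(t)=t$ and $X_2(t)=2$, and response $\min(t,1)$. The true coefficients jump from $(1,0)$ to $(0,1/2)$ at $t=1$. Now switch to $(0,t/2)$ at a slightly earlier time. The fit remains perfect. Each coefficient still moves monotonically, so the fused penalty is unchanged, and the LASSO penalty decreases. The truth is thus not optimal, whatever the curves do elsewhere. This paper asks how many samples are needed to exclude such competitors.

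Section 2 reviews related work. Section 3 gives the model and the main results. Section 4 treats noisy data on a grid and the choice of penalty. Section 5 gives numerical illustrations, and Section 6 concludes. The proofs are in the Appendices.

# 2 Literature Review

DFSL combines the self-expressive regression of Elhamifar and Vidal (2013) with the fused LASSO of Tibshirani et al. (2005). Zhang et al. (2018) stated guarantees for its change points and supports as $N\to\infty$, given the correct number of segments. Kolar and Xing (2012) proved consistency for a related estimator with an $l_2$ penalty on the increments, assuming independent observations at different times. Ohlsson et al. (2010) used a sum-of-norms penalty to segment ARX models. Xu et al. (2020) replaced the fused penalty of DFSL by a count of segments, and proved consistency as the segments grow. These works give no necessary sample size for DFSL, and independence over time excludes smooth regressors.

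For signal denoising, Rojas and Wahlberg (2014) showed that the fused LASSO can create false changes between successive jumps of equal sign. Our obstruction has the same root, namely that all monotone paths between two points have the same total variation. However, it occurs with one change and no noise.

Phase transitions of convex programs with independent Gaussian measurements are well understood (Gordon 1988; Chandrasekaran et al. 2012; Amelunxen et al. 2014). Donoho and Tanner (2010) connected Wendel's (1962) theorem with sign-constrained recovery. These results do not apply directly to DFSL, which has a continuum of dependent measurements, each involving one instant. We use them after reducing the problem to finite-dimensional cones. The idea that rough regressors aid identification appears in Kneip et al. (2016) and, for rough paths, in Friz and Shekhar (2013).

Our contributions are threefold. First, we give deterministic conditions for success and failure in terms of the regressors at the change points. Second, we derive matching upper and lower bounds on $N$, and an exact limiting probability of recovery. To our knowledge these are the first such results for fused regression with functional regressors. Third, we show how the answer depends on the regularity of the curves and on the norm in the penalty.

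# 3 Dynamic Functional Subspace Learning with Few Samples

Section 3.1 sets up the model. Section 3.2 gives the deterministic conditions, and Section 3.3 applies them to random curves.

## 3.1 Modeling Noiseless Multivariate Functions

Fix one channel as the response, and let $y(t)\in\mathbb R^N$ hold its values in the $N$ samples. The other channels form the columns $X_r(t)$ of $X(t)\in\mathbb R^{N\times(p-1)}$. The points $0=\tau_0<\dots<\tau_S=T$, with $S\ge2$ and $T\ge1$, define the segments $\mathcal T_s=(\tau_{s-1},\tau_s)$. The shortest segment has length $L$.

**Assumption 1** ((A1) Subspace Assumption). *On $\mathcal T_s$ we have $X(t)=F(t)V_s$ and $y(t)=F(t)v_s$. The latent curves $F(t)\in\mathbb R^{N\times m}$ are continuous on each segment and have limits at its ends. The columns $V_{sr}$ of the loading matrix $V_s$ have Euclidean norm at most one.*

**Assumption 2** ((A2) Self-Expressive Assumption). *The problem of minimizing $\|b\|_1$ subject to $V_sb=v_s$ has a unique solution $\beta_s$, and $\Delta_s=\beta_{s+1}-\beta_s\ne0$.*

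Zhang et al. (2018, Section 5.1) generate their signals in this form. There the $m$ latent curves are split into blocks, one per subspace, and each channel loads on one block. Then $\beta_s$ uses only channels from the subspace of the response, since deleting the others preserves the constraint.

Let $d_s$ be the directional derivative of the $l_1$ norm at $\beta_s$:
$$d_s(h)=\sum_{r:\beta_{sr}\ne0}\operatorname{sign}(\beta_{sr})h_r+\sum_{r:\beta_{sr}=0}|h_r|.$$
We have $\|\beta_s+h\|_1-\|\beta_s\|_1\ge d_s(h)$, with equality for small $h$. By (A2), $d_s$ is positive on $\ker V_s\setminus\{0\}$. Compactness of the unit sphere therefore gives constants $0<\kappa\le1\le K$ with
$$d_s(h)\ge\kappa\|h\|_1-K\|V_sh\|_2\quad\text{for all }h\text{ and }s.\tag{1}$$

Let $\mathrm{TV}_\nu$ denote total variation with increments measured in the $l_\nu$ norm. Functions that agree almost everywhere are identified. For $\mu>0$ we study
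$$\min_b\ J(b)=\mathrm{TV}_\nu(b)+\mu\int_0^T\|b(t)\|_1\,dt\quad\text{subject to }X(t)b(t)=y(t)\text{ a.e.}\tag{2}$$
With $\nu=1$, this is the limit of DFSL when its two tuning parameters tend to zero with ratio $\mu=\lambda_2/\lambda_1$ (see Section 4.1). With $\nu=2$, it has the grouped penalty of Kolar and Xing (2012). Solutions exist by Helly's selection theorem. Let $\beta$ be the step function equal to $\beta_s$ on $\mathcal T_s$. We call (2) *exact* if $\beta$ is its unique solution.

## 3.2 Recovery Conditions at a Change Point

Let $A_s$ be the support of $\Delta_s$, and put $k_s=|A_s|$ and $k=\max_sk_s$. Set $u_s=\operatorname{sign}(\Delta_s)$ if $\nu=1$, and $u_s=\Delta_s/\|\Delta_s\|_2$ if $\nu=2$. The *margin* $\gamma_s$ is the largest number in $[0,1]$ such that
$$|\langle u_s,w\rangle|\le(1-\gamma_s)\|w\|_\nu\quad\text{for all }w\in\ker X(\tau_s-)\cup\ker X(\tau_s+).$$
By compactness and the equality case of Hölder's inequality, $\gamma_s>0$ if and only if the following holds on both sides of $\tau_s$:
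$$0\notin\operatorname{conv}\{u_{sr}X_r(\tau_s\pm):r\in A_s\}\quad(\nu=1),\qquad X(\tau_s\pm)\Delta_s\ne0\quad(\nu=2).\tag{3}$$

Put $\gamma=\min_s\gamma_s$. Let $B$ be the largest operator norm of the $V_s$ from $l_\nu$ to $l_2$, so that $B\le1$ when $\nu=1$. Call an interval $I$ *exciting* if $\int_IF^\top F\,dt$ is invertible with condition number at most 4. The next assumption is a form of the persistent excitation condition of system identification.

**Assumption 3** ((A3) Excitation Assumption). *Each half of each segment can be partitioned into exciting intervals of length at most $\Lambda$.*

**Theorem 1.** *Under (A1)–(A3), problem (2) is exact whenever*
$$\frac{2}{\kappa L}<\mu\le\frac{\gamma}{2BK\Lambda}.$$

The proof is given in Appendix 1. Thus (3) is sufficient when the segments are long. The next result is a converse that holds for every length.

**Theorem 2.** *Assume (A1)–(A2) and $\nu=1$. Suppose that $X$ is absolutely continuous on an interval ending at $\tau_s$, and that $\{X_r(\tau_s-):r\in A_s\}$ spans $\mathbb R^N$. Suppose also that some $w$ satisfies*
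$$X(\tau_s-)w=0,\qquad\operatorname{sign}(w)=u_s,\qquad d_s(w)<0.$$
*Then there is $c>0$, depending only on $\beta_s$, $\beta_{s+1}$ and $X$ near $\tau_s$, such that for every $\mu>0$ every solution $b$ of (2) satisfies*
$$\int_0^T\|b-\beta\|_1\,dt\ge c\,\frac{\mu L}{\mu L+2}.$$
*The same holds to the right of $\tau_s$, with $X(\tau_s+)$, $-u_s$ and $d_{s+1}$.*

The proof is given in Appendix 2. For all $\mu\ge2/L$ the error is at least $c/2$, however long the segments are.

The response has so far been allowed to jump. Signals such as joint positions are continuous, which forces $X(\tau_s)\Delta_s=0$ and violates (3) for both penalties.

**Theorem 3.** *Assume (A1)–(A2). Suppose that $X$ and $y$ are continuous at $\tau_s$, and that $X$ is continuously differentiable up to $\tau_s$ from each side. If $X(\tau_s)$ has rank $N$ and $\|\beta_s\|_1\ne\|\beta_{s+1}\|_1$, then $\beta$ does not solve (2) for any $\mu>0$. This holds whichever norm is used in the total variation.*

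The proof is also in Appendix 2. For a fixed loading matrix $V$ of rank $m$, continuity imposes only $F(\tau_s)V\Delta_s=0$. The rank condition is then generic for every $N<m$, even if only two coefficients change.

## 3.3 Theoretical Properties for Random Curves

**Assumption 4** ((A4) Gaussian Assumption). *On each segment, the entries of $F$ are independent copies of a centered stationary Gaussian process with continuous paths, unit variance and covariance $\int e^{i\omega t}f(\omega)\,d\omega$, where $2\pi f\le1$.*

For a bounded spectral density, the last condition only fixes the unit of time. Different segments may be coupled in any way. We call the curves *smooth* if $\int\omega^2f(\omega)\,d\omega<\infty$, and *rough* otherwise. Smooth curves are almost surely absolutely continuous, being integrals of their mean-square derivatives.

Let $C_s$ be the orthant of vectors $w$ supported on $A_s$ with $w_r\Delta_{sr}\ge0$ for all $r$. Define
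$$\Gamma_s^-=\{w\in C_s:d_s(w)\le0\},\qquad\Gamma_s^+=\{w\in-C_s:d_{s+1}(w)\le0\}.$$
These are the descent directions of the $l_1$ norm that point toward the coefficients of the neighboring segment. Convexity of the absolute value gives $d_s(w)+d_{s+1}(-w)\le0$ on $C_s$, coordinate by coordinate. Hence
$$C_s=\Gamma_s^-\cup(-\Gamma_s^+).\tag{4}$$

The statistical dimension of a closed convex cone $\mathcal K$ is $\delta(\mathcal K)=\mathrm E\|\Pi_{\mathcal K}g\|_2^2$, where $g$ is standard normal and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Put
$$N^*=\max_{s<S}\ \max\{\delta(V_s\Gamma_s^-),\ \delta(V_{s+1}\Gamma_s^+)\}.$$

**Theorem 4.** *Assume (A1), (A2), (A4) and $\nu=1$, and let $\eta\in(0,1)$.*

*(i) Suppose that the curves are smooth and $N\le N^*-\sqrt{8k\log(4/\eta)}$. With probability at least $1-\eta$, Theorem 2 applies at some change point, so that $\beta$ does not solve (2) for any $\mu>0$.*

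*(ii) Put $\epsilon=\kappa/(3K\sqrt N)$ and*
$$\Lambda=1+128\{3m+\log(4T/\eta)\}/N.\tag{5}$$
*Suppose that $\sqrt N\ge\sqrt{N^*}+2+\sqrt{2\log\{8Sp/(\epsilon\eta)\}}$. With probability at least $1-2\eta$, problem (2) is exact for all $\mu$ with*
$$\frac4{\kappa L}\le\mu\le\frac{\epsilon^2}{16K\Lambda}.$$

**Corollary 1.** *Suppose that, for each $s$, the columns indexed by $A_s$ are orthonormal in $V_s$ and in $V_{s+1}$. Then $\sqrt{k/2}-\sqrt2\le\sqrt{N^*}\le\sqrt{k/2}$.*

The proofs are given in Appendix 3. For fixed $\eta$, the two bounds of Theorem 4 agree to first order once $N^*$ is large compared with $\sqrt k$ and $\log(SpK/\kappa)$. The range for $\mu$ is nonempty once $L$ exceeds a constant times $(K/\kappa)^3\{N+m+\log(4T/\eta)\}$. All the loadings are allowed to change.

The probability of recovery can be found exactly when the regressors involved in a change do not themselves jump. This happens, for example, when the response moves between two existing subspaces.

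**Theorem 5.** *Assume (A1), (A2) and (A4) with smooth curves. Suppose that $F$ is one stationary process on $[0,T]$ with independent entries as in (A4), and that $V_{sr}=V_{s+1,r}$ for $r\in A_s$. Fix $N$, $S$, $f$ and the loadings, and let $L\to\infty$ with $\mu L\to\infty$ and $\mu\log T\to0$.*

*(i) For $\nu=1$, the probability that (2) is exact tends to $\prod_{s<S}\pi_s$, where*
$$\pi_s=P\big(0\notin\operatorname{conv}\{u_{sr}GV_{sr}:r\in A_s\}\big)$$
*and $G$ is an $N\times m$ standard Gaussian matrix. If the columns $V_{sr}$, $r\in A_s$, are orthogonal, then $\pi_s=W(N,k_s)$, where*
$$W(N,k)=2^{1-k}\sum_{i=0}^{N-1}\binom{k-1}{i}.$$

*(ii) For $\nu=2$, the probability tends to one for every $N\ge1$.*

**Theorem 6.** *Assume (A1), (A2) and (A4) with rough curves. For every $N\ge1$, almost surely, (2) is exact for both penalties and all $\mu>2/(\kappa L)$.*

The proofs are given in Appendix 4. Within (A4), a requirement on $N$ therefore arises only when the second spectral moment is finite.

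# 4 Model Inference

## 4.1 Noisy Data on a Grid

Divide $[0,T]$ into $n$ equal cells. Let $\hat X_n$ and $\hat y_n$ be the observed curves, possibly presmoothed, taken constant on each cell. Suppose that $\|\hat X_n-X\|_{L^2}+\|\hat y_n-y\|_{L^2}\le e_n$. With identity noise correlation and rescaled tuning parameters, the DFSL estimator $\hat b_n$ minimizes
$$\tfrac12\|\hat y_n-\hat X_nb\|_{L^2}^2+\lambda_nJ(b)$$
over functions that are constant on each cell.

**Proposition 1.** *Assume (A1)–(A2) and fix $\mu>0$. If $\lambda_n\to0$ and $(e_n^2+1/n)/\lambda_n\to0$, then the $L^1$ distance from $\hat b_n$ to the solution set of (2) tends to zero.*

The proof, in Appendix 5, is the standard regularization argument of Acar and Vogel (1994). In this regime DFSL is consistent when (2) is exact, and inconsistent under Theorem 2 or 3.

## 4.2 Choice of Penalty

Theorem 5 favors the grouped penalty when $N$ is small. For continuous channels, Theorem 3 shows that grouping alone is not enough. A remedy is to append the derivatives of the curves as additional samples.

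Indeed, let $F$ be continuously differentiable on each closed segment. Then $\beta$ also satisfies $X'\beta=y'$ almost everywhere. Adding this constraint only shrinks the feasible set, so the proof of Theorem 1 applies with the margin of the enlarged design. For $\nu=2$ this margin is positive as soon as $X'(\tau_s\pm)\Delta_s\ne0$. If $X$ is differentiable at $\tau_s$, this says that the response has a kink there in at least one sample.

# 5 Numerical Illustrations

The values below are computed from Theorem 5, without simulation.

## 5.1 Probability of Exact Recovery

The table gives $W(N,k)$ for one change in $k$ coefficients.

| | $k=2$ | $k=4$ | $k=10$ | $k=18$ | $k=24$ |
|---|---|---|---|---|---|
| $N=1$ | 0.500 | 0.125 | 0.002 | 0.000 | 0.000 |
| $N=2$ | 1 | 0.500 | 0.020 | 0.000 | 0.000 |
| $N=5$ | 1 | 1 | 0.500 | 0.025 | 0.001 |
| $N=9$ | 1 | 1 | 0.998 | 0.500 | 0.105 |

## 5.2 False Subspace Identification

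Let the response move between two subspaces, using $k/2$ orthogonal regressors in each. Consider the feasible functions that use only the correct subspace on each segment. The proof of Theorem 1 applies to this class, with the margin restricted to vectors supported in that subspace. The restricted margin is positive when neither of the two groups of $k/2$ points in (3) has the origin in its convex hull.

As in Theorem 5, $\beta$ is therefore the best function in this class with limiting probability at least $W(N,k/2)^2$. It fails to solve (2) with probability at least $1-W(N,k)$. So, with limiting probability at least $W(N,k/2)^2-W(N,k)$, every solution links the response to a wrong subspace. For $N=9$ and $k=24$ this bound is $0.83$.

## 5.3 Number of Functions per Subspace

Zhang et al. (2018) observed that DFSL improves as each subspace receives more functions. Theorem 5 shows a similar effect. Let the response move between two blocks, and let the loadings in each block form a $\theta$-net of its unit sphere.

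By linear programming duality, the signed loadings used by $\beta_s$ all maximize the inner product with one unit vector in the block. They are thus within $\theta$ of that vector. The hull in Theorem 5 is then within Hausdorff distance $\theta\|G\|$ of a segment joining two independent standard normal points. As $\theta\to0$, $\pi_s$ tends to $1/2$ for $N=1$ and to one for every $N\ge2$.

# 6 Concluding Remarks

For smooth curves, a long recording cannot replace repeated samples in DFSL. The required number of samples is set by a cone at each change point, and is about half the number of changing coefficients when their regressors are uncorrelated. In the setting of Theorem 5 this requirement comes entirely from the coordinatewise penalty, since the grouped penalty succeeds on the same data.

The results have three limitations. First, they concern vanishing noise and recovery of the whole coefficient function. Thresholding the increments, as Zhang et al. do, may still locate a change when (2) is not exact, and the error in Theorem 3 may be very small. Second, when the regressors involved in a change also jump, we have the threshold but not the exact probability. Third, we have not optimized the segment length required by Theorem 4.

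# Appendices

## Appendix 1: Proof of Theorem 1

**Lemma 1.** *Let $I$ be exciting, and let $g$ have bounded variation with $Fg=0$ a.e. on $I$. Then $\int_I\|g\|_2\le2|I|\,\mathrm{TV}_2(g;I)$.*

*Proof.* There is $a>0$ with $a\|x\|_2\le\|Fx\|_{L^2(I)}\le2a\|x\|_2$ for all $x\in\mathbb R^m$. Take $g$ right-continuous, and write $dg=\theta\,|dg|$ with $\|\theta\|_2=1$. Fix $t\in I$. For almost every $t'$,
$$F(t')g(t)=F(t')\{g(t)-g(t')\}=\int_I\chi(t',z)F(t')\theta(z)\,|dg|(z),$$
where $\chi(t',z)=1_{t'<z\le t}-1_{t<z\le t'}$. Minkowski's integral inequality gives $a\|g(t)\|_2\le2a\,\mathrm{TV}_2(g;I)$. Integrate over $t$. ∎

Let $b=\beta+h$ be feasible with finite cost. Then $FV_sh=0$ a.e. on $\mathcal T_s$, and $h(\tau_s\pm)\in\ker X(\tau_s\pm)$. The jump of $b$ at $\tau_s$ has norm at least
$$\|\Delta_s\|_\nu+\langle u_s,h(\tau_s+)-h(\tau_s-)\rangle.$$

Let $H$ range over the $2S$ open half-segments, and let $w_H$ be the limit of $h$ at the end that $H$ shares with its segment. Put $u_H=u_s$ if $H$ ends at a change point $\tau_s$, $u_H=-u_s$ if it starts there, and $u_H=0$ otherwise. Writing $d$ and $V$ for the $d_s$ and $V_s$ of the segment containing $H$, we obtain
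$$J(b)-J(\beta)\ge\sum_HE_H,\qquad E_H=\mathrm{TV}_\nu(h;H)+\mu\int_Hd(h)-\langle u_H,w_H\rangle.\tag{6}$$

Put $R=\mathrm{TV}_\nu(h;H)$ and $M=\int_H\|h\|_1$. By (1) and Lemma 1 applied to $Vh$,
$$\int_Hd(h)\ge\kappa M-2BK\Lambda R.\tag{7}$$
Averaging $\|w_H\|_\nu\le R+\|h(t)\|_1$ over $H$ gives $\|w_H\|_\nu\le R+2M/L$. Hence $\langle u_H,w_H\rangle\le(1-\gamma)R+2M/L$, and
$$E_H\ge(\gamma-2\mu BK\Lambda)R+(\mu\kappa-2/L)M.\tag{8}$$
Each $E_H$ is nonnegative, and their sum is positive unless $h=0$. ∎

## Appendix 2: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write $\tau=\tau_s$. Rescale $w$ so that $|w_r|\le|\Delta_{sr}|$ for all $r$, and so that $\|\beta_s+x\|_1-\|\beta_s\|_1=d_s(x)$ whenever $\|x\|_\infty\le2\|w\|_\infty$.

Let $Z(t)$ consist of the columns of $X(t)$ indexed by $A_s$. It has rank $N$ just before $\tau$. Define $w(t)=\{I-Z^\top(ZZ^\top)^{-1}Z\}w$ on $A_s$, with zeros elsewhere. This function is absolutely continuous, lies in $\ker X(t)$, and tends to $w$ as $t\uparrow\tau$. Choose $a<\tau$ so that, on $[a,\tau)$, $d_s(w(t))<0$ and $w_r(t)/w_r\in[1/2,2]$ for $r\in A_s$. Put
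$$\phi(t)=\exp\Big(-\int_t^\tau\sum_{r\in A_s}\Big|\frac{w_r'(z)}{w_r(z)}\Big|\,dz\Big),\qquad h(t)=\phi(t)w(t)1_{(a,\tau)}(t).$$

Each $|h_r|$ is nondecreasing on $(a,\tau)$ and tends to $|w_r|$. Thus $\beta+h$ is feasible, and each of its coordinates moves monotonically from $\beta_{sr}$ to $\beta_{s+1,r}$. Its total variation equals that of $\beta$. Hence
$$J(\beta+h)=J(\beta)-\mu c,\qquad c=-\int_a^\tau\phi(t)\,d_s(w(t))\,dt>0.$$

Let $b$ be a solution, with segment means $\bar b_i$, and put $e=\int\|b-\beta\|_1$. Then
$$\mathrm{TV}_1(b)\ge\sum_i\|\bar b_{i+1}-\bar b_i\|_1\ge\mathrm{TV}_1(\beta)-2e/L.$$
Therefore $J(\beta)-\mu c\ge J(b)\ge J(\beta)-(2/L+\mu)e$, which is the claim. Time reversal gives the right-hand version. ∎

*Proof of Theorem 3.* By time reversal, assume $c=\|\beta_s\|_1-\|\beta_{s+1}\|_1>0$. Continuity gives $X(\tau_s)\Delta_s=0$. Write the orthogonal projection of $\Delta_s$ onto $\ker X(\tau_s-t)$ as $\Delta_s+e(t)$. By the rank condition, $e$ is continuously differentiable on some $[0,a]$, and $e(0)=0$.

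For $0<\theta<a$, let $\phi(t)=\min(1,\theta/t)$ on $(0,a)$ and $\phi=0$ elsewhere. Define the feasible function
$$b(\tau_s-t)=\beta(\tau_s-t)+\phi(t)\Delta_s+\phi(t)e(t).$$
The first two terms describe a monotone passage along the line segment from $\beta_s$ to $\beta_{s+1}$. In any norm, they have the same total variation as $\beta$. The last term has variation $O(\theta)$ on $[0,\theta]$ and a jump of size $O(\theta)$ at $a$. On $(\theta,a)$ its variation is
$$\theta\int_\theta^a\Big\|e'(t)-\frac{e(t)}t\Big\|\frac{dt}t=o\{\theta\log(1/\theta)\},$$
because $e'(t)-e(t)/t\to0$ as $t\downarrow0$.

Convexity gives $\|\beta_s+\phi\Delta_s\|_1\le\|\beta_s\|_1-c\phi$. Also, $\int\phi\ge\theta\log(a/\theta)$ and $\int\phi\|e\|_1=O(\theta)$. Consequently
$$J(b)-J(\beta)\le\{-\mu c+o(1)\}\,\theta\log(1/\theta),$$
which is negative for small $\theta$. ∎

## Appendix 3: Proofs of Theorem 4 and Corollary 1

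The standard results (F1)–(F5) are stated in Appendix 6.

**Lemma 2.** *Assume (A4) and define $\Lambda$ by (5). Fix disjoint intervals, each inside a segment and of length in $[\Lambda/2,\Lambda]$. With probability at least $1-\eta$, all of them are exciting.*

*Proof.* For a unit vector $x$, the Karhunen–Loève expansion writes $\int_I\|Fx\|_2^2$ as a weighted sum of independent $\chi_1^2$ variables. The weights sum to $N|I|$, and each is at most $2\pi\sup f\le1$. By (F1) with $z=N|I|/64$, the relative deviation from the mean exceeds $0.3$ with probability at most $2e^{-N|I|/64}$.

Apply this on a $1/4$-net of the unit sphere with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. So the eigenvalues of $(N|I|)^{-1}\int_IF^\top F$ lie in $[0.4,1.6]$, except with probability at most $2\cdot9^me^{-N\Lambda/128}\le\eta/(2T)$. There are at most $2T$ intervals. ∎

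**Lemma 3.** *Assume (A1), (A2) and (A4) with smooth curves, and let $\nu=1$. Almost surely, if $\ker X(\tau_s\pm)$ contains a nonzero point of $\Gamma_s^\pm$, then Theorem 2 applies on that side of $\tau_s$.*

*Proof.* By symmetry, consider the left side. Put $G=F(\tau_s-)$. On $C_s$ we have $d_s(w)=\sum_{r\in A_s}c_r|w_r|$ with $c_r=\pm1$, so $\mathcal K=V_s\Gamma_s^-$ is a polyhedral cone. Almost surely, the restriction of $G$ to the span of each face of $\mathcal K$ is injective or onto $\mathbb R^N$.

Suppose that $GV_sw=0$ with $0\ne w\in\Gamma_s^-$. By (1), $x=V_sw\ne0$. Let $E$ be the span of the face that has $x$ in its relative interior. Since $G$ is not injective on $E$, we have $G(E)=\mathbb R^N$. This gives the spanning condition.

Since $d_s(w)\le0$, some $c_r$ equals $-1$. Hence there is $w^\circ$ with $\operatorname{sign}(w^\circ)=u_s$ and $d_s(w^\circ)<0$. Choose $z\in E$ with $Gz=-GV_sw^\circ$. For small $\theta>0$, the point $x+\theta z$ stays in the face, so it equals $V_s\tilde w$ for some $\tilde w\in\Gamma_s^-$. The vector $\tilde w+\theta w^\circ$ has the three required properties. ∎

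*Proof of Theorem 4(i).* Take a cone attaining $N^*$, and let $E$ be its span. Then $N<\dim E\le k$. The kernel of the corresponding $F(\tau_s\pm)$ within $E$ is a uniformly distributed subspace of codimension $N$. By (F2), it meets the cone nontrivially with probability at least $1-\eta$. Apply Lemma 3. ∎

*Proof of Theorem 4(ii).* We may assume that the range for $\mu$ is nonempty. Put $t_0=8K\Lambda/\epsilon$. Then
$$2\mu t_0/\epsilon\le1,\qquad\mu\kappa L/4\ge1,\qquad\Lambda\le t_0\le L/8.\tag{9}$$
Remove an interval of length $t_0$ on each side of each change point. Cut what remains of each half-segment into intervals of length in $[\Lambda/2,\Lambda]$. By Lemma 2, these are all exciting with probability at least $1-\eta$.

We show that each $E_H$ in (6) is positive unless $h=0$ on $H$. If $u_H=0$, this follows from (7), since $2\mu K\Lambda\le1$. Otherwise, shift and possibly reverse time so that $H=(0,|H|)$ with the change point at $0$. Write $u=u_H$, $w=w_H$ and
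$$D(x)=\|x\|_1-\langle u,x\rangle\ge0.$$
The cone on this side of the change is $\Gamma=\{x:D(x)=0,\ d(x)\le0\}$.

*Step 1: most times are good.* Call $t$ *good* if
$$\|F(t)x\|_2\ge\|x\|_2\ \text{ for all }x\in V\Gamma,\qquad\max_r\|X_r(t)\|_2\le2\sqrt N,$$
and *bad* otherwise. Put $z=\sqrt{2\log\{8Sp/(\epsilon\eta)\}}$. The condition on $N$ gives $\sqrt{N-1}-\sqrt{N^*}-z\ge1$ and $z\le\sqrt N$. By (F3), a fixed time is bad with probability at most $pe^{-z^2/2}$. By (F4), except with probability at most $4pe^{-z^2/2}/\epsilon=\eta/(2S)$,
$$|\{\text{bad times in }(0,t)\}|\le\epsilon t/4\quad\text{for all }t\le t_0.\tag{10}$$
Thus (10) holds for all these half-segments with probability at least $1-\eta$.

*Step 2: an inequality at good times.* If $t$ is good and $X(t)x=0$, then
$$d(x)\ge\epsilon\|x\|_1-2D(x)/\epsilon.\tag{11}$$
To see this, obtain $x'$ from $x$ by setting to zero the coordinates with $u_rx_r\le0$. Then $D(x')=0$ and $\|x-x'\|_1\le D(x)$, so $d(x')\le d(x)+D(x)$. On the orthant $\{D=0\}$, $d$ has the form $\sum c_r|x_r|$ with $c_r=\pm1$. If $d(x')>0$, shrink the coordinates with $c_r=1$ by the total amount $d(x')$. In either case we obtain $x''\in\Gamma$ with
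$$\|x-x''\|_1\le e:=D(x)+\max\{d(x)+D(x),0\}.$$

By goodness and (1),
$$2\sqrt N\,e\ge\|X(t)x''\|_2\ge\|Vx''\|_2\ge(\kappa/K)\|x''\|_1.$$
Hence $\|x\|_1\le e+\|x''\|_1\le e/\epsilon$. If $d(x)+D(x)\ge0$, this gives $d(x)\ge\epsilon\|x\|_1-2D(x)$, which implies (11). Otherwise it gives $D(x)\ge\epsilon\|x\|_1$, and (11) follows from $d(x)\ge-\|x\|_1$.

*Step 3: integration.* Take $h$ right-continuous. Let $\bar h$ be the mean of $\|h\|_1$ over $(|H|/2,|H|)$. For $0\le t\le t_0$, put
$$\varphi(t)=\mathrm{TV}_1(h;(t,|H|))+\bar h,\qquad Q=\varphi(0)-\langle u,w\rangle.$$
The function $\varphi$ is nonincreasing, $\|h(t)\|_1\le\varphi(t)$, and $\|w-h(t)\|_1\le\varphi(0)-\varphi(t)$. It follows that
$$\{\varphi(t)-\|h(t)\|_1\}+D(h(t))=\varphi(t)-\langle u,h(t)\rangle\le Q.$$
Both terms on the left are nonnegative, so $Q\ge0$.

At good times, (11) now gives $d(h)\ge\epsilon\varphi-2Q/\epsilon$. At bad times, $d(h)\ge-\varphi\ge\epsilon\varphi-2\varphi$. Since $\varphi$ is a nonnegative mixture of indicators of intervals $(0,t)$, (10) bounds its integral over the bad times by $(\epsilon/4)\int_0^{t_0}\varphi$. Thus
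$$\int_0^{t_0}d(h)\ge\frac\epsilon2\int_0^{t_0}\varphi-\frac{2t_0Q}\epsilon.$$
On the rest of $H$, (1) and Lemma 1 give
$$\int_{t_0}^{|H|}d(h)\ge\frac{\kappa L\bar h}4-2K\Lambda\varphi(t_0)\ge\frac{\kappa L\bar h}4-\frac\epsilon4\int_0^{t_0}\varphi.$$
Since $E_H=Q-\bar h+\mu\int_Hd(h)$, (9) yields $E_H\ge(\mu\epsilon/4)\int_0^{t_0}\varphi$. This is positive unless $\varphi(0+)=\varphi(0)=0$, that is, unless $h=0$ on $H$. ∎

*Proof of Corollary 1.* The loadings act isometrically on the cones, and $\delta(\Gamma_s^\pm)\le\delta(C_s)=k_s/2$. This gives the upper bound.

Let $a_1$ and $a_2$ be the norms of the projections of $g$ onto $\Gamma_s^-$ and $-\Gamma_s^+$. By (4), $\|\Pi_{C_s}g\|_2=\max(a_1,a_2)$. Each $a_i$ has mean at most $\sqrt{N^*}$. It is a 1-Lipschitz function of $g$, so its variance is at most one. Taking $L^2$ norms in $\max_ia_i\le\sqrt{N^*}+\max_i|a_i-\mathrm Ea_i|$ gives $\sqrt{k_s/2}\le\sqrt{N^*}+\sqrt2$. ∎

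## Appendix 4: Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Fix $\eta$ and define $\Lambda$ by (5). Then $\mu\Lambda\to0$ and $\Lambda/L\to0$. By Lemma 2, (A3) eventually holds with probability at least $1-\eta$. The law of $\gamma_s$ does not depend on the segment lengths, so $P(0<\gamma_s<2\mu BK\Lambda)\to0$. Since $\eta$ is arbitrary, Theorem 1 gives
$$P(\text{exact})\ge P(\gamma>0)-o(1).$$

Let $\nu=2$. By (1) and (4), the vector $V_s\Delta_s=V_{s+1}\Delta_s$ is nonzero. Hence (3) holds almost surely, which proves (ii).

Let $\nu=1$. The columns of $X$ indexed by $A_s$ are continuous at $\tau_s$. If $\gamma_s=0$, some nonzero $w\in C_s$ therefore lies in both $\ker X(\tau_s-)$ and $\ker X(\tau_s+)$. By (4), Lemma 3 and Theorem 2, $\beta$ is then almost surely not a solution. Thus $P(\text{exact})\le P(\gamma>0)$.

By the Riemann–Lebesgue lemma, the covariances between $F(\tau_1),\dots,F(\tau_{S-1})$ tend to zero. Their joint Gaussian law converges in total variation to the product law. By (3), $P(\gamma>0)\to\prod_s\pi_s$. For orthogonal columns, the points $u_{sr}GV_{sr}$ are positive multiples of independent standard normal vectors, and (F5) gives the formula. ∎

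*Proof of Theorem 6.* We show that, almost surely, every $g$ of bounded variation on a segment with $Fg=0$ a.e. vanishes a.e. Then $V_sh=0$ for every feasible $\beta+h$. Inequalities (7) and (8) hold with $\Lambda=\gamma=0$, and the theorem follows.

Let $\xi(t)\in\mathbb R^m$ be the first row of $F(t)$. Put
$$\sigma(a)^2=\int|e^{i\omega a}-1|^2f(\omega)\,d\omega,\qquad\psi_a(\omega)=\frac{e^{i\omega a}-1}{\sigma(a)}.$$
By Fatou's lemma and roughness, $\sigma(a)/a\to\infty$ as $a\downarrow0$. The unit vectors $\psi_a\in L^2(f\,d\omega)$ therefore tend to zero pointwise, and hence weakly. Choose $a_n\downarrow0$ with $|\langle\psi_{a_n},\psi_{a_j}\rangle|\le1/n$ for all $j<n$.

For $t$ inside a segment and large $n$, let $M_n(t)$ be the $m\times m$ matrix with rows
$$\{\xi(t+a_{n+i})-\xi(t)\}/\sigma(a_{n+i}),\qquad i=1,\dots,m.$$
It converges in law to a standard Gaussian matrix, which is almost surely invertible. So the event that its least singular value tends to zero has probability zero. By Fubini's theorem, almost surely this event occurs only for a null set of $t$.

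Fix such a path, and let $g$ be as above and right-continuous. Then $\langle\xi,g\rangle=0$ throughout the segment. At any $t$ where $g$ is differentiable,
$$\langle\xi(t+a)-\xi(t),g(t)\rangle=\langle\xi(t+a),g(t)-g(t+a)\rangle=O(a).$$
Thus $M_n(t)g(t)\to0$ for almost every $t$, which forces $g=0$ almost everywhere. ∎

## Appendix 5: Proof of Proposition 1

Let $b^*$ solve (2), and let $b_n^*$ be its cellwise average. Then $J(b_n^*)\le J(b^*)$, the $b_n^*$ are uniformly bounded, and $\|b_n^*-b^*\|_{L^2}^2=O(1/n)$. Comparing $\hat b_n$ with $b_n^*$ gives
$$\tfrac12\|\hat y_n-\hat X_n\hat b_n\|_{L^2}^2+\lambda_nJ(\hat b_n)\le O(e_n^2+1/n)+\lambda_nJ(b^*).$$
Hence the residual tends to zero and $\limsup J(\hat b_n)\le J(b^*)$. Since $\mu>0$, the $\hat b_n$ are bounded in variation and in supremum norm. By Helly's theorem, every subsequence has a further subsequence converging in $L^2$. Its limit is feasible, and it solves (2) by lower semicontinuity of $J$. ∎

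## Appendix 6: Standard Results in Probability

**(F1)** (Laurent and Massart 2000, Lemma 1.) Let $g_i$ be independent standard normal variables, and let $a_i\in[0,1]$ have finite sum $A$. Then $P(|\sum a_ig_i^2-A|>2\sqrt{Az}+2z)\le2e^{-z}$.

**(F2)** (Amelunxen et al. 2014, Theorem I.) Let $\mathcal K\subset\mathbb R^q$ be a closed convex cone, and let $N\le\delta(\mathcal K)-\sqrt{8q\log(4/\eta)}$. A uniformly random subspace of codimension $N$ meets $\mathcal K\setminus\{0\}$ with probability at least $1-\eta$.

**(F3)** (Gordon 1988, with Gaussian concentration; see Chandrasekaran et al. 2012, Section 3.) Let $G$ be a standard Gaussian matrix with $N$ rows, and let $\mathcal K$ be a closed convex cone. With probability at least $1-e^{-z^2/2}$,
$$\|Gx\|_2\ge\big(\sqrt{N-1}-\sqrt{\delta(\mathcal K)}-z\big)\|x\|_2\quad\text{for all }x\in\mathcal K.$$
For fixed $x$ with $\|x\|_2\le1$, $P(\|Gx\|_2>\sqrt N+z)\le e^{-z^2/2}$.

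**(F4)** (Maximal ergodic inequality; Wiener 1939.) A nonnegative measurable stationary process $\zeta$ satisfies $P(\sup_{t>0}t^{-1}\int_0^t\zeta>a)\le\mathrm E\zeta(0)/a$.

**(F5)** (Wendel 1962.) The convex hull of $k$ independent standard normal points in $\mathbb R^N$ misses the origin with probability $W(N,k)$.

# References

Acar, R. and Vogel, C. R. (1994). Analysis of bounded variation penalty methods for ill-posed problems. *Inverse Problems* 10.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Foundations of Computational Mathematics* 12.

Donoho, D. L. and Tanner, J. (2010). Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete & Computational Geometry* 43.

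Elhamifar, E. and Vidal, R. (2013). Sparse subspace clustering: algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 35.

Friz, P. and Shekhar, A. (2013). Doob–Meyer for rough paths. *Bulletin of the Institute of Mathematics, Academia Sinica* 8.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics* 1317.

Kneip, A., Poß, D. and Sarda, P. (2016). Functional linear regression with points of impact. *Annals of Statistics* 44.

Kolar, M. and Xing, E. P. (2012). Estimating networks with jumps. *Electronic Journal of Statistics* 6.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28.

Ohlsson, H., Ljung, L. and Boyd, S. (2010). Segmentation of ARX-models using sum-of-norms regularization. *Automatica* 46.

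Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. *Journal of the Royal Statistical Society B* 67.

Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica* 11.

Wiener, N. (1939). The ergodic theorem. *Duke Mathematical Journal* 5.

Xu, R., Wu, J., Yue, X. and Li, Y. (2020). Online structural change-point detection of high-dimensional streaming data via dynamic sparse subspace learning. arXiv:2009.11713.

Zhang, C., Yan, H., Lee, S. and Shi, J. (2018). Dynamic multivariate functional data modeling via sparse subspace learning. arXiv:1804.03797.
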